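# Monotone statistics on the symmetric group and cycles of length at most four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a statistic on $S_n$ monotone if it does not decrease when two adjacent entries in increasing order are exchanged. Kendall's tau, Spearman's metrics (including the uniform one) and Ulam's metric are examples. Suppose a conjugacy class has at most $n^{\ell/5}$ cycles of length $\ell$ for $\ell=1,2,3,4$. We prove that, for large $n$, every monotone statistic has the same law on this class as on $S_n$, up to Kolmogorov distance $n^{-c}$, where $c>0$ is absolute. Consequently every monotone statistic of a uniform permutation is asymptotically independent of every class function. The length four is sharp: if a positive proportion of the points lie in cycles of length at most four, then some monotone statistic distinguishes the class from $S_n$.

## 1 Introduction

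The classical distances between rankings fall into two families [6]. Those of Hamming and Cayley are bi-invariant and depend only on a cycle type. Those of Kendall, Spearman and Ulam measure how far a ranking is out of order. Jiang [12] showed that, for a uniform permutation, several members of the second family are asymptotically independent of the whole first family. His argument rebrackets the cycles at a small cost to the statistic, and he treats Spearman's uniform metric separately.

Later work has studied statistics on a fixed conjugacy class. Kammoun [13, 14] merged cycles to transfer limit theorems, obtaining the Tracy–Widom law for Ulam's metric when there are $o(n^{1/6})$ cycles. Hamaker and Rhoades [11], Féray and Kammoun [8] and Dubach [7] treated pattern counts on general classes. Dubach also found the first order behavior of the longest decreasing subsequence and of the Robinson–Schensted shape. Baik and Rains [2] had shown that involutions have different fluctuations. Each of these results uses the form of the statistic, or a bound on its increments.

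We show that one qualitative property suffices: putting two adjacent entries out of order should not decrease the statistic. No smoothness, variance bound or limit law is assumed, and the class may have linearly many cycles. We also find which cycle lengths such statistics can detect. They can detect a random product of disjoint 4-cycles, but not a random product of disjoint 5-cycles.

The proof records a permutation only approximately, through the way intervals of values are interleaved at many scales. Section 3 shows that this record essentially determines every monotone statistic. Sections 4–6 show that it carries almost no information about the class. Section 7 proves sharpness, and Section 8 gives applications.

## 2 Monotone statistics and asymptotic independence

Write $\sigma\in S_n$ as the list $\sigma(1),\dots,\sigma(n)$. A pair of values $u<v$ is *inverted* if $v$ precedes $u$. In the *weak order*, $\sigma\le\tau$ means that every pair inverted in $\sigma$ is inverted in $\tau$. The order is generated by exchanging adjacent entries that are in increasing order.

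**Definition.** A function on $S_n$ is *monotone* if it is nondecreasing in the weak order. An event is *increasing* if its indicator is monotone.

This is a weak form of the transposition property for metrics on rankings [5]. The following statistics are monotone:

- Kendall's tau, the number $\operatorname{inv}\sigma$ of inverted pairs;
- Spearman's $\rho_a(\sigma)=\sum_i|\sigma(i)-i|^a$ for $a\ge1$, by convexity, and hence $\rho_\infty$;
- Ulam's metric, which is $n$ minus the length of the longest increasing subsequence;
- the number of boxes in the first $k$ columns of the Robinson–Schensted shape, and the number outside its first $k$ rows, by Greene's theorem [10].

Let $\mathbb P$ be the uniform measure on $S_n$. Let $\mathbb P_\lambda$ be the uniform measure on the class of cycle type $\lambda$, and $c_\ell$ the number of parts of $\lambda$ equal to $\ell$. Put
$$\Delta(\lambda)=\max_{A\text{ increasing}}|\mathbb P_\lambda(A)-\mathbb P(A)|.$$
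This is the largest Kolmogorov distance between the two laws of a monotone statistic.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for all large $n$, we have $\Delta(\lambda)\le n^{-c}$ whenever*
$$c_\ell\le n^{\ell/5}\qquad(\ell=1,2,3,4).\tag{2.1}$$

**Theorem 2.2.** *Fix $\alpha>0$ and $\ell\le4$, and consider cycle types with $n\to\infty$ and $c_\ell\ge\alpha n$. If $\ell\le3$, then $\Delta(\lambda)\to1$. If $\ell=4$, then $\liminf\Delta(\lambda)>0$.*

**Corollary 2.3.** *Fix $\ell$, and let $\lambda$ consist of $n/\ell$ cycles of length $\ell$. Then $\Delta(\lambda)\to0$ if and only if $\ell\ge5$.*

*Remark.* The constant $c$ obtained below is very small. We do not claim that the exponents in (2.1) are optimal.

## 3 Interleavings

In Sections 3–6 we assume (2.1) and take $n$ large. Fix
$$\delta=10^{-3},\qquad\gamma=10^{-4},\qquad\eta=10^{-6},$$
and a sufficiently small absolute constant $\varepsilon>0$. Constants $C$ may depend on $\varepsilon$. Expectations and norms refer to $\mathbb P$ unless stated otherwise. Let $\Lambda=d\mathbb P_\lambda/d\mathbb P$.

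**Bands and zones.** Let $q$ be the power of two in $[n^\varepsilon,2n^\varepsilon)$. Put $q_i=q$ for odd $i$, $q_i=2$ for even $i$, and $L_i=q_1\cdots q_i$, with $L_0=1$. The *bands of depth $i$* are the $L_i$ intervals on which $\lceil yL_i/n\rceil$ is constant. They are nested and have size $n/L_i+O(1)$.

Divide the positions dyadically, starting from both ends, into $O(\log n)$ intervals called *zones*. The size $n_Z$ of a zone $Z$ is comparable to $\min(x,n+1-x)$ for $x\in Z$. Let $r_Z$ be the largest even $i$ with $L_i\le n_Z^{1/4}/q^2$, or $0$ if there is none. Put $M_Z=L_{r_Z}$ and $r=\max r_Z\le C$. Then
$$M_Z\ge n_Z^{1/4}/(2q^3),\qquad\text{and}\qquad \sqrt{n_Z}/M_Z\ge q^4M_Z\quad\text{if }r_Z>0.$$

**Words.** Let $1\le i\le r$, let $B$ be a band of depth $i-1$, and let $Z$ be a zone. Read from left to right the values of $B$ that occupy positions in $Z$, and replace each by its band of depth $i$. This gives a *word of level $i$*, on $q_i$ letters.

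The words of levels at most $j$ are equivalent to the sequence $w^j$, where $w^j(x)$ is the depth $j$ band of $\sigma(x)$. For a band $B$ of depth $j$, let $h_B(t)$ be the $t$-th value of $B$ to appear in $\sigma$, and let $h^j=(h_B)_B$. The pair $(w^j,h^j)$ determines $\sigma$. Under $\mathbb P$, the sequence $w^j$ and the bijections $h_B$ are independent and uniform.

**Typical words.** The *grid* of a level $i$ word in $Z$ consists of the multiples of $g=\max(1,M_Z/L_{i-1})$. The word is *typical* if, between any two grid points at distance $t$, each letter occurs $t/q_i$ times up to an error $\sqrt t\log^3n$. For an arbitrary interval of length $t$, the error is then at most
$$\sqrt t\log^3n+2g.\tag{3.1}$$

For $i\le r_Z$, call an interval *long* if $t\ge q^2g$. In a long interval of a typical word, each letter occurs $(1+o(1))t/q_i$ times. Iterating, if $i\le r_Z$ and the words up to level $i$ are typical, then
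$$\text{any }t\ge2q^2M_Z\text{ consecutive positions of }Z\text{ carry }(1+o(1))t/L_i\text{ values of each depth }i\text{ band.}\tag{3.2}$$

**Lemma 3.1.** *Under both $\mathbb P$ and $\mathbb P_\lambda$, all words are typical with probability $1-O(1/n)$.*

*Proof.* For intervals $I,I'$ put $\mu=|I||I'|/n$. It suffices to show that, with probability $1-O(n^{-5})$,
$$|\sigma(I)\cap I'|=\mu+O(\sqrt\mu\log n+\log^2n).$$
Indeed, we can then apply this to a band and to its sub-bands, for all $I$. Under $\mathbb P$, the estimate is Bernstein's inequality for a hypergeometric variable.

Under $\mathbb P_\lambda$, write $\sigma=\phi\pi\phi^{-1}$ with $\pi$ fixed and $\phi$ uniform. The fixed points contribute a hypergeometric variable of mean at most $c_1|I\cap I'|/n\le\sqrt\mu$. Split the other edges $(v,\pi v)$ into three matchings.

Consider a matching with $M\le n/2$ edges, and expose $\phi$ on its tails. Let $X$ and $X'$ count the tails sent into $I$ and $I'$. The contribution of this matching is now hypergeometric, with mean $X(|I'|-X')/(n-M)$. Bernstein's inequality for $X$ and $X'$ shows that this mean is $M\mu/n+O(\sqrt\mu\log n)$. Apply the inequality once more, sum over the matchings, and use $c_1\mu/n\le\sqrt\mu$. ∎

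**The record.** For each word of level $i\le r_Z$, put
$$m=m_{i,Z}=\lfloor n_Z/(q^2L_i^4)\rfloor\ge q^2g.$$
Choose one uniform integer from each interval $((2a-1)m,2am]$, $a\ge1$, independently for all $a$ and all words, and independently of $\sigma$. These integers are the *cuts*. Cut the word at those that lie at least $m$ places before its end. If all words are typical, the resulting *segments* have lengths in $[m,4m]$. Words of level $i>r_Z$ are cut after every letter.

For fixed cuts, let $\mathcal F$ be the $\sigma$-field generated by $h^r$ and the letter counts of all segments. Under $\mathbb P$, given $\mathcal F$, the segments are independent uniform arrangements of their letters.

In the next lemma, the *rank* of an entry in a band is counted from the left within $Z$. At depth zero, ranks are positions within $Z$.

**Lemma 3.2.** *Let $j\le r_Z$, and let $\sigma,\sigma'$ have typical words up to level $j$. Suppose corresponding words of level $i\le j$ in $Z$ have equal lengths, and that the letter counts of their prefixes differ by at most $E_i$. Take an entry of $\sigma$ and an entry of $\sigma'$ in $Z$ with the same rank in the same depth $j$ band. Then their ranks at depth $i\le j$ differ by at most*
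$$\frac C{L_i}\Big(q^2M_Z+\sum_{i<i'\le j}L_{i'}E_{i'}\Big).$$

*Proof.* Let the ranks be $s,s'$ at depth $i$ and $t,t'$ at depth $i-1$. In the word of $\sigma'$, the relevant letter occurs at most $E_i+|s-s'|$ times between $t$ and $t'$. Either this interval is not long, or its length is at most $2q_i(E_i+|s-s'|)$. Hence
$$L_{i-1}|t-t'|\le q^2M_Z+2L_iE_i+2L_i|s-s'|.$$
Now iterate. ∎

If two typical words of level $i\le r_Z$ have the same letter counts in every segment, then (3.1) allows us to take $E_i$ with
$$q^2M_Z+L_iE_i\le C\sqrt{n_Z}\,\log^3n/(qL_i).\tag{3.3}$$

**Proposition 3.3.** *For every choice of cuts, $\Delta(\lambda)\le\|\mathbb E[\Lambda\mid\mathcal F]-1\|_1+n^{-\varepsilon/2}$.*

*Proof.* Couple $\sigma\sim\mathbb P_\lambda$ and $\sigma'\sim\mathbb P$ so that they lie in the same atom of $\mathcal F$, except with probability at most $\|\mathbb E[\Lambda\mid\mathcal F]-1\|_1$. Assume that they do, and that all their words are typical. Then each value occupies the same zone $Z$ in both, and has the same rank in its band of depth $r_Z$.

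Suppose $u<v$ appear in opposite orders in $\sigma$ and $\sigma'$. They occupy one zone $Z$. For some $i\le r_Z$, they lie in the same band of depth $i-1$ and in different bands of depth $i$. By Lemma 3.2, (3.3) and (3.2), their positions in $\sigma'$ differ by at most $C\sqrt{n_Z}\log^3n/(qL_i)$.

Realize $\sigma'$ by listing the values $y$ in increasing order of independent variables $X_y$ with density $\frac12\sin x$ on $[0,\pi]$. This density equals $\sqrt{F(1-F)}$, where $F$ is its distribution function. Standard bounds for uniform order statistics give the following with probability $1-O(1/n)$: in every zone with $r_Z>0$, consecutive order statistics differ by at most $C\log n/\sqrt{nn_Z}$. For the pair above, we therefore have
$$|X_u-X_v|<t_i:=\frac{\log^5n}{qL_i\sqrt n}.$$

Put $\varphi(y)=\sum_{i\le r}t_i\lceil yL_i/n\rceil$. Let $\sigma^\pm$ list the values in increasing order of $X_y\mp\varphi(y)$. The function $\varphi$ is nondecreasing, and $\varphi(v)-\varphi(u)\ge t_i$ for the pair above. Hence every pair inverted in $\sigma$ is inverted in $\sigma^+$, and every pair not inverted in $\sigma$ is not inverted in $\sigma^-$. That is,
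$$\sigma^-\le\sigma\le\sigma^+.$$

The squared Hellinger distance between the sine density and its translate by a small $t$ is $O(t^2\log(1/t))$. Since $0\le\varphi\le C\log^5n/(q\sqrt n)$, the laws of $\sigma^\pm$ are within $C\log^6n/q$ of $\mathbb P$ in total variation. Evaluate an increasing event on the three permutations to conclude. ∎

*Remark.* The shift by $\varphi$ was suggested by exclusion processes in which each species has its own speed [15].

## 4 The density of a conjugacy class

Write $\chi_\mu$ for the irreducible characters and $d_\mu$ for their degrees. Then $\Lambda=\sum_\mu\chi_\mu(\lambda)\chi_\mu$. Let $\Lambda_k$ be the sum of the terms with $\mu_1=n-k$, so that $\Lambda_0=1$. Put
$$K=n^{1-\delta/4},\qquad p=k/n.$$

A *$k$-graph* $\Gamma$ is a disjoint union of directed paths and cycles, with $k$ edges and no isolated vertex. Loops are allowed. With $V$ its vertex set, define
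$$Q_\Gamma(\sigma)=n^{-|V|}\sum_{\phi:V\hookrightarrow[n]}\ \prod_{(u,v)\in\Gamma}\big(n\mathbf 1\{\sigma\phi(u)=\phi(v)\}-1\big).$$
Let $\operatorname{wt}(\Gamma)$ be the product of $k^{(1-\ell/5)_+}$ over the cycles of $\Gamma$, where $\ell$ is the length of the cycle. Define $\operatorname{wt}(\tau)$ for $\tau\in S_k$ in the same way.

**Lemma 4.1.** *For $1\le k\le K$, we can write $\Lambda_k=\sum_\Gamma\beta_\Gamma Q_\Gamma$, a sum over $k$-graphs, with*
$$\sum_\Gamma|\beta_\Gamma|\operatorname{wt}(\Gamma)\le C^kp^{-k/5}.$$

*Proof.* The character polynomial formula [9] states that, for $\kappa\vdash k\le n/2$,
$$\chi_{(n-k,\kappa)}(\lambda)=\sum_{\nu\vdash k}a_\nu\chi_\kappa(\nu),\qquad a_\nu=\prod_\ell[x^{m_\ell}]\,(1+x)^{c_\ell}e^{-x/\ell},$$
where $\nu$ has $m_\ell$ parts equal to $\ell$. Thus $\Lambda_k=\sum_\nu a_\nu P_\nu$, where $P_\tau=\sum_\kappa\chi_\kappa(\tau)\chi_{(n-k,\kappa)}$.

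We have $|a_\nu|\le\prod(c_\ell+1)^{m_\ell}/m_\ell!$. By (2.1), $(c_\ell+1)k^{(1-\ell/5)_+}\le2kp^{-\ell/5}$ for every $\ell$. Therefore
$$\sum_\nu|a_\nu|\operatorname{wt}(\nu)\le p^{-k/5}[x^k]e^{2kx/(1-x)}\le C^kp^{-k/5}.\tag{4.1}$$

Choose distinct $a_1,b_1,\dots,a_k,b_k\in[n]$ uniformly, and put $v=\bigotimes_i(e_{a_i}-e_{b_i})$. This vector lies in the permutation module on distinct $k$-tuples. It changes sign under each of $k$ disjoint transpositions, so it has no component with $\mu_1>n-k$. By Pieri's rule, it lies in the multiplicity-free $S_n\times S_k$-module $\bigoplus_\kappa V_{(n-k,\kappa)}\otimes V_\kappa$.

The operator $\mathbb E\,vv^T$ is scalar on each summand. Since $\langle v,\tau v\rangle=2^k\mathbf 1\{\tau=\mathrm{id}\}$, the scalar is $2^kd_\kappa/(k!\,d_{(n-k,\kappa)})$. By symmetry, $\mathbb E\,vv^T=2^k\,\mathbb E\,v(\bigotimes_i e_{a_i})^T$. Taking the trace against $(\sigma,\tau)$ gives
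$$\widetilde P_\tau(\sigma):=(n)_k\,\mathbb E\prod_i\big(\mathbf 1\{\sigma a_{\tau(i)}=a_i\}-\mathbf 1\{\sigma a_{\tau(i)}=b_i\}\big)=\sum_\kappa r_\kappa^{-1}\chi_\kappa(\tau)\chi_{(n-k,\kappa)}(\sigma).$$
Here $(n)_k$ is a falling factorial. The hook formula gives, with $\operatorname{ct}$ denoting content,
$$r_\kappa=\frac{k!\,d_{(n-k,\kappa)}}{(n)_k\,d_\kappa}=\prod_{\square\in\kappa}\Big(1-\frac1{n-k+1-\operatorname{ct}(\square)}\Big).$$

Extend $\widetilde P$ linearly to the group algebra. Then $P_\tau=\widetilde P_{\tau\Omega}$, where
$$\Omega=\prod_{i\le k}\big(1-(n-k+1-\mathsf J_i)^{-1}\big)$$
and $\mathsf J_i=\sum_{i'<i}(i'\,i)$ are the Jucys–Murphy elements.

Multiplication by $(i'\,i)$ increases $\operatorname{wt}$ only if it splits off a cycle of length at most four. For given $\tau$ and $i$, this happens for at most eight $i'$, and the increase is by a factor at most $k$. So multiplication by $\mathsf J_i$ has norm at most $9k=o(n)$ on $\ell^1(S_k,\operatorname{wt})$. Consequently multiplication by $\Omega$ has bounded norm.

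Finally, subtract $1/n$ from both indicators in each factor of $\widetilde P_\tau$, and expand. We obtain $2^k$ terms $Q_\Gamma$, with coefficients of size at most $C^k$. The cycles of each $\Gamma$ are among those of $\tau$, so $\operatorname{wt}(\Gamma)\le\operatorname{wt}(\tau)$. Combine this with (4.1). ∎

## 5 Paths and cycles seen through the interleavings

Fix an even $j\in[2,r]$. Subdivide each long segment of level $i<j$, $i\le r_Z$, by a fixed rule into pieces with lengths in $[q^2g,2q^2g]$. Leave the other segments of levels at most $j$ as they are. Let $\mathcal G_j$ be generated by $h^j$ and the letter counts of these pieces and segments. All words of level greater than $j$ are $\mathcal G_j$-measurable, so $\mathcal F\subset\mathcal G_j$. Put $K_1=n^{3/4+\gamma/4}$.

**Proposition 5.1.** *For every $1\le k\le K$ there is an even $j\in[2,r]$, equal to $r$ when $k>K_1$, with the following property. Let $\mathcal T$ be an event determined by $w^j$, not depending on the cuts, on which all words up to level $j$ are typical. Then for every $k$-graph $\Gamma$,*
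$$\mathbb E_{\rm cuts}\big\|\mathbb E[\mathbf 1_{\mathcal T}Q_\Gamma\mid\mathcal G_j]\big\|_2^2\le n^{-\eta k}p^{2k/5}\operatorname{wt}(\Gamma)^2.\tag{5.1}$$

In this section, $X\preceq Y$ means $X\le q^{O(1)}Y$, and $X\approx Y$ means that this holds in both directions. We write $X\lesssim Y$ for $X\le q^{O(k)}Y$. The constants in these exponents do not depend on $\varepsilon$. In particular, $\lesssim$ absorbs $(C\log n)^{Ck}$.

Write $w=w^j$, $h=h^j$ and $L=L_j$. Bands have depth $j$ unless stated otherwise, and $B(y)$ is the band of $y$. Let $\operatorname{rk}(x)$ count the $x'\le x$ with $w(x')=w(x)$. Put
$$D=\sqrt n/L,\qquad\Theta=D/L\ge1,$$
and, for $x\in Z$,
$$L(x)=\min(L,M_Z),\qquad D(x)=\sqrt{n_Z}/L(x).$$

We measure distances between positions in units of $D(x)$. Thus we set
$$s(x)=\sum_{x'\le x}\frac1{D(x')},\qquad\operatorname{dist}(x,x')=|s(x)-s(x')|,\qquad T=s(n),\qquad\pi(x)=\frac1{TD(x)}.$$
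The definitions give
$$T\asymp n/D,\qquad 1\le D(x)\preceq D,\qquad L/L(x)\preceq D/D(x).\tag{5.2}$$
For the last two bounds, note that when $M_Z<L$ we have $L(x)\approx D(x)\approx n_Z^{1/4}$, while $L\le n^{1/4}$.

Define the nonincreasing function $W(\varrho)=2\Theta$ for $\varrho\le1$, and $W(\varrho)=1+\sqrt{\Theta/\varrho}$ for $\varrho>1$.

**Lemma 5.2.** *Fix $\sigma'$ with typical words up to level $j$. Choose the cuts, and then choose $\sigma$ uniformly from the $\mathcal G_j$-atom of $\sigma'$. Let $\mathcal E$ be the event that the words of $\sigma$ are typical up to level $j$.*

*(a) On $\mathcal E$, the $t$-th occurrences of any band in $w(\sigma)$ and in $w(\sigma')$ are at distance at most $1$.*

*(b) Let $x_e$, $e\in I\sqcup I'$, be at most $k$ distinct positions, with $I$ ordered. Prescribe bands $w(x_e)=B_e$ for all $e$, and prescribe $\operatorname{rk}(x_e)$ for $e\in I$. The probability that these prescriptions and $\mathcal E$ hold is*
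$$\lesssim\prod_{e\in I'}\frac1{L(x_e)}\prod_{e\in I}\frac{W(\varrho_e)}{D(x_e)}.$$
*Here $\varrho_e$ is the distance from $x_e$ to the nearest zone boundary, or to the nearest earlier $x_{e'}$, $e'\in I$, for which $B_{e'}$ and $B_e$ lie in the same band of depth $j-1$.*

*Proof.* (a) The number of occurrences of each band in each zone is recorded, so both occurrences lie in one zone $Z$. Words of levels in $(r_Z,j]$ agree. If $r_Z=0$, the two positions coincide.

Otherwise apply Lemma 3.2 at depth $\min(j,r_Z)$. At the subdivided levels, $L_iE_i\le2q^3M_Z$. At level $j$, use (3.3). Since $D(x)\ge q^4M_Z$, the positions differ by $o(D(x))$.

(b) Expose the words level by level. Once the earlier prescriptions hold, each $x_e$ determines one place and one required letter in a word of the next level. In a piece of length $t$ from a subdivided level, each letter occurs at most $2t/q_i$ times. Prescribing $u$ places there has probability at most $(2t/q_i)^u/(t)_u\le(2e/q_i)^u$.

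These levels therefore give a factor $C/L(x_e)$ for each $e$. This is enough for $e\in I'$. It is also enough in zones with $r_Z<j$, where $L(x)\approx D(x)$.

Condition on typical words at levels below $j$, and consider the remaining $e\in I$. Each determines a *mark* in a binary word of level $j$, and prescribes the letter counts of the prefix ending at that mark. Both letters have frequency in $[1/3,2/3]$ in every segment. If $u$ marks divide a segment of length $t$ into lengths $t_0,\dots,t_u$, the bounds for binomial probabilities give a probability at most
$$C^{u+1}\sqrt t\,\prod_i(1+t_i)^{-1/2}.$$

Write $m=m_{j,Z}$. Let $a_e$ be the minimum of $m$ and the number of places from the mark $e$ to an earlier mark or an end of its word. Let $b_e$ be the number of places to the nearest cut. Inserting the marks in order bounds the probability by
$$C^k\prod_e(1+\min(a_e,b_e))^{-1/2}\le C^k\prod_e(1+a_e)^{-1/2}\prod_e\Big(1+\frac{a_e}{1+b_e}\Big)^{1/2}.$$

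We average the last product over the level $j$ cuts, which are independent of the marks. Group the marks by their nearest cut and by their side of it. If an earlier mark in the group is closer to the cut, then $a_e\le b_e$. If $e$ is the closest so far, and the previous closest was at distance $b'$, then
$$1+\frac{a_e}{1+b_e}\le\frac{2(1+b')}{1+b_e}.$$
These factors telescope. Apart from a constant per mark, the two groups at one cut contribute at most $\max(1,m/(1+b))$, where $b$ is the distance from that cut to the nearest mark.

If $u\ge1$ marks lie within $2m$ of the interval from which this cut is drawn, the contribution has mean at most $Cu\log n$. Cuts with $u=0$ contribute nothing. The cuts are independent, and each mark is counted a bounded number of times. So the average is $\lesssim1$.

Finally, $L\sqrt m\approx D(x_e)\le D$. If $\varrho_e>1$, then (3.2) gives $a_e\ge C^{-1}\min(m,\varrho_eD(x_e)/L)$. In all cases $L^{-1}(1+a_e)^{-1/2}\preceq W(\varrho_e)/D(x_e)$. ∎

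The next lemma is a Bessel inequality for centered entries of a permutation matrix. Bordenave [3] uses related cancellations for individual products.

**Lemma 5.3.** *Let $h$ be uniform in $S_N$. For a partial matching $\mathfrak m\subset[N]^2$ of size $u$, put $Y_{\mathfrak m}=\prod_{(t,y)\in\mathfrak m}(\mathbf 1\{h(t)=y\}-1/N)$. Then*
$$\mathbb E\Big(\sum_{|\mathfrak m|=u}a_{\mathfrak m}Y_{\mathfrak m}\Big)^2\le(C/N)^u\sum a_{\mathfrak m}^2.$$

*Proof.* It suffices to bound the absolute row sums of the Gram matrix. Write each factor as the mean of $\mathbf 1\{h(t)=y\}-\mathbf 1\{h(t)=\bar y\}$, with a fresh uniform $\bar y$. A product $Y_{\mathfrak m}Y_{\mathfrak m'}$ then involves $2u$ pairs $\{y,\bar y\}$. If one pair is disjoint from all the others, exchanging its members shows that the expectation over $h$ vanishes.

Fix $\mathfrak m$. Bound the sum over $\mathfrak m'$ by $1/u!$ times the sum over all $u$-tuples of arguments and of values. Summing the absolute product for $\mathfrak m'$ over its arguments gives at most $2^u$. The absolute product for $\mathfrak m$ has mean at most $2^u/(N)_u$.

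Treat the values of $\mathfrak m'$ as independent uniform variables, at the cost of a factor $N^u$. If no pair is isolated, the $4u$ labels take at most $3u$ values. So at least $u$ of the $3u$ random labels repeat an earlier label, which has probability at most $2^{3u}(4u/N)^u$. The row sum is therefore at most
$$\frac{N^u}{u!}\cdot\frac{4^u}{(N)_u}\cdot2^{3u}\Big(\frac{4u}N\Big)^u\le(C/N)^u.\qquad∎$$

We now reduce (5.1) to a counting problem. Let $J$ be a set of edges of $\Gamma$. An edge $e\in J$ is *initial* if no edge of $J$ immediately precedes it. Otherwise, $e^-$ denotes the preceding edge. Let $f$ be the number of initial edges, which is the number of paths in $J$.

Let $O_1$ be the set of edges outside $J$ that immediately follow an edge of $J$. Let $O_2$ be the set of all other edges outside $J$. Note that $|O_1|\le f$.

Assign each edge of $J$ one of at most $C$ *roles*. The assignment is arbitrary, except that it must separate three kinds of edge: non-initial edges, initial edges preceded by an edge of $O_2$, and other initial edges.

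Let $(z_e)_{e\in J}$ be independent labels with law $\pi$. Put $N(z)=0$ if two labels coincide. Otherwise, let $N(z)$ count the role-preserving permutations $\alpha$ of $J$ such that
$$\operatorname{dist}(z_{\alpha(e^-)},z_{(\alpha e)^-})\le1\quad\text{for all non-initial }e.\tag{5.3}$$
Define $\varrho_e$ as in Lemma 5.2, taking for $I$ the non-initial edges in any fixed order, with $x_e=z_{e^-}$ and $B_e=B(z_e)$. Put
$$\Xi_J=n^{-f}D^{-(|J|-f)}\,\mathbb E\Big[N(z)\prod_{e\text{ non-initial}}W(\varrho_e)\Big].$$

**Lemma 5.4.** *If $L^2\preceq k$, the left side of (5.1) is*
$$\lesssim\max_J\ p^{|O_2|}L^{\#\{\text{loops in }O_2\}}\,\Xi_J.$$

*Proof.* For a labeling $\phi$ of $\Gamma$, write $x_e,y_e$ for the labels of the tail and head of $e$.

*Step 1: averaging within bands.* With $B=B(y)$, we have
$$n\mathbf 1\{\sigma(x)=y\}-1=n\mathbf 1\{w(x)=B\}\Big(\mathbf 1\{h_B(\operatorname{rk}x)=y\}-\frac1{|B|}\Big)+\psi_B(x),$$
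where $\psi_B(x)=\frac n{|B|}\mathbf 1\{w(x)=B\}-1$.

Expand $Q_\Gamma$ into $2^k$ terms, and consider the term which takes the first summand exactly on $J$. It has the form $\sum_{\mathfrak m}a_{\mathfrak m}(w)Y_{\mathfrak m}(h)$. Here $\mathfrak m$ consists of a partial matching in each band, and $\phi$ contributes to
$$\mathfrak m(\phi,w)=\{(\operatorname{rk}x_e,y_e):e\in J\}.$$

There are at most $\binom{k+L}k\lesssim1$ choices for the sizes of these matchings. For each choice, the Gram matrix is a tensor product over bands. Since $w$ and $h$ are independent, Lemma 5.3 shows that the contribution of this term is
$$\lesssim(L/n)^{|J|}\sum_{\mathfrak m}\mathbb E\big(\mathbb E[\mathbf 1_{\mathcal T}|a_{\mathfrak m}|\mid\mathcal G_j]\big)^2.\tag{5.4}$$

*Step 2: the edges outside $J$.* Let $A,B$ be bands, with $A$ regarded as an interval of positions. Apply (3.1) at successive levels in each zone. On $\mathcal T$, this shows that $B$ occurs $|A|/L+O(q\sqrt n/L)$ times in $A$. In particular, it occurs at most $2n/L^2$ times, and $|\sum_{x\in A}\psi_B(x)|\le Cq\sqrt n$.

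Let $V_1$ be the set of vertices incident with $J$. Fix $\phi$ on $V_1$, and fix the bands of all other labels. The factors on $J\cup O_1$ are now fixed. Let $u_{AB}$ count the edges of $O_2$ going from band $A$ to band $B$, and put $u_A=\sum_Bu_{AB}$.

The sum of the $O_2$ factors over their distinct tail labels in $A$ equals
$$\prod_Bu_{AB}!\ \cdot\Big[\prod_Bt_B^{u_{AB}}\Big]\prod_{x\in A\setminus\phi(V_1)}(1+X_x),\qquad X_x=\sum_Bt_B\psi_B(x).$$
On the torus $|t_B|=q^{-1}\sqrt{u_{AB}/n}$, the preceding bounds give
$$\Big|\sum_{x\in A}X_x\Big|\le Cu_A,\qquad\sum_{x\in A}|X_x|^2\le Cn\sum_B|t_B|^2\le Cu_A.$$
By Cauchy–Schwarz, removing the $k_A$ labels of $\phi(V_1)\cap A$ changes the first sum by at most $C(k_A+u_A)$.

Now use $|1+X|\le\exp(\operatorname{Re}X+|X|^2/2)$ and Cauchy's coefficient estimate. The sum over tail labels is at most
$$C^{k_A+u_A}\prod_B(q\sqrt{nu_{AB}})^{u_{AB}}.$$
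Each remaining label has at most $2n/L$ choices, and their number does not depend on the tail labels.

Thus, up to $\lesssim$, we may sum freely over the labels outside $V_1$, replacing the $O_2$ factors by
$$\zeta(\phi)=\prod_{e\in O_2}\zeta(B(x_e),B(y_e)),\qquad\zeta(A,B)=L\sqrt{u_{AB}/n}.$$
There are at most $\binom{k+L^2}k\lesssim1$ matrices $u$, so we may treat one fixed matrix at a time. For the bands of independent uniform labels, the kernel $\zeta$ has squared Hilbert–Schmidt norm at most $Cp$. Also $\mathbb E\zeta(A,A)\le C\sqrt{Lp}$.

On $O_1$, use $|\psi_B(x)|\le2L\mathbf 1\{w(x)=B\}+1$, and let $O\subset O_1$ be the set on which the first term is chosen. We conclude that, on $\mathcal T$, $|a_{\mathfrak m}|$ is $\lesssim$ a sum of $\lesssim1$ expressions
$$n^{|J|}L^{|O|}\,\mathbb E_\phi\big[\zeta(\phi)\mathbf 1\{\phi\text{ fits }w,\ \mathfrak m(\phi,w)=\mathfrak m\}\big].$$
Here the labels are independent and uniform. The word *fits* means that $\phi$ is injective on $V_1$ and that $w(x_e)=B(y_e)$ for all $e\in J\cup O$.

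*Step 3: two copies.* Split this expression according to the roles attached to the elements of $\mathfrak m$. Cauchy–Schwarz costs a factor $C^k$. Expanding the square in (5.4) then gives
$$(L/n)^{|J|}n^{2|J|}L^{2|O|}\sum_\alpha\mathbb E_{\phi,\phi'}\big[\zeta(\phi)\zeta(\phi')\mathbf 1\{y'_e=y_{\alpha e}\text{ for }e\in J\}\,\mathbb P(\mathcal A)\big].$$
The sum is over role-preserving $\alpha$. The event $\mathcal A$ concerns two conditionally independent samples $w,w'$. It says that both lie in $\mathcal T$, that they are fitted by $\phi,\phi'$ respectively, and that $\operatorname{rk}'(x'_e)=\operatorname{rk}(x_{\alpha e})$ for $e\in J$.

The equalities of head labels have probability $n^{-|J|}$. The probability that $\phi'$ fits $w'$ is at most $(C/L)^{|J|+|O|}$. Apart from $C^k$, these reduce the prefactor to $L^{|O|}$. Put $z_e=y_e$. Lemma 5.2(a) forces (5.3).

Given $w,w',\phi'$ and $z$, the rank equalities determine the $f$ initial tail labels of $\phi$. This gives a factor $n^{-f}$. By Lemma 5.2(a), each of these labels lies in the band of its counterpart in $\phi'$ or in an adjacent band. Fix one of these at most $3^f$ choices of bands, and discard the prescriptions at the initial tails of $\phi$. Apply Lemma 5.2(b) to the non-initial edges of $J$ and to the edges of $O$. Its bound is uniform in $w'$.

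The labels outside $V_1$, and the initial tails of $\phi'$, now occur only in $\zeta(\phi)\zeta(\phi')$. In each copy, the Hilbert–Schmidt bound gives the following contributions from components of $O_2$ with $\ell$ edges.

- A cycle with $\ell\ge2$, or a path ending outside $V_1$, gives at most $(Cp)^{\ell/2}$.
- A loop gives at most $C\sqrt{Lp}$.
- A path ending at an initial tail in band $B$ gives at most $(Cp)^{(\ell-1)/2}G(B)$, where $G(B)=\|\zeta(\cdot,B)\|_2$ satisfies $\mathbb EG^2\le Cp$.

The roles pair the factors $G$ from the two copies, in equal or adjacent bands. Each pair averages to at most $Cp$. Altogether, these integrations contribute $\lesssim p^{|O_2|}L^{\#\text{loops}}$.

It remains to average over the uniform labels $z_e$. A label that is the tail of a non-initial edge carries the factor $1/D(z_e)$, besides its weight $W$. Any other label carries at most $L/L(z_e)$. By (5.2),
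$$\frac1{nD(x)}\preceq\frac{\pi(x)}D,\qquad\frac L{nL(x)}\preceq\pi(x).$$
Changing the law of the labels to $\pi$ gives $\Xi_J$. ∎

*Proof of Proposition 5.1.* Put $\omega=n^{-2\eta}p^{2/5}$. Since $p\le n^{-\delta/4}$, we have $p\le\omega^2\le1$. We will choose $j$ with $L^2\preceq k$, and prove that
$$\Xi_J\lesssim\omega^{|J|+f}\operatorname{wt}(J)^2,\tag{5.5}$$
where $\operatorname{wt}(J)$ is the product of the weights of the cycles in $J$.

This suffices. Indeed, $|O_1|\le f$, and the factor $L$ for a loop in $O_2$ is covered by its weight. Lemma 5.4 then gives $\lesssim\omega^k\operatorname{wt}(\Gamma)^2$, which implies (5.1) when $\varepsilon$ is small.

We shall use the following observation:
$$v^5\preceq n^{-\gamma/4}k/n^2\quad\Longrightarrow\quad v\preceq\omega k^{-1/5}.\tag{5.6}$$
For such $v$, a contribution $kv^\ell$ from an $\ell$-cycle is at most $\omega^\ell k^{1-\ell/5}$, up to the permitted factors. This is acceptable in (5.5).

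Divide the positions into *boxes* according to $\lceil s(x)\rceil$. Each box has $\pi$-measure at most $2/T$. Let $N_a$ count the labels in box $a$. For non-initial $e$, let $n(e)\ge1$ count the labels within distance $1$ of $z_{e^-}$. Then
$$\prod_en(e)\le\prod_a(N_{a-1}+N_a+N_{a+1})^{N_a}\le e^{4k}\prod_aN_a!.\tag{5.7}$$
By (5.3), once $\alpha e$ is known, there are at most $n(\alpha e)$ choices for $\alpha(e^-)$. Let $c_J$ be the number of cycles in $J$.

*Case 1: $k\le n^{3/4-\gamma}$.* Choose $L\approx k^{1/3}$, so that $\Theta k/T\approx1$. Choose the image of one edge in each component of $J$, taking the last edge of each path, and work backward. This gives
$$N(z)\le k^{f+c_J}\prod_en(e).$$

Expose the labels in a fixed order, and order the non-initial edges by their tails. In $\prod N_a!$, a new label contributes $1+X$, where $X$ counts the earlier labels in its box. Let $\varrho$ be its distance to the nearest earlier label or zone boundary. Its weight is at most $W(\varrho)$.

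Put $k'=k+\log n$. Conditionally on the past, $\mathbb EX\le2k/T$ and $\mathbb P(\varrho\le t)\le Ck't/T$ for $t\ge1$. Hence
$$\mathbb E[(1+X)W(\varrho)]\le1+C\sqrt{\Theta k'/T}+C\Theta k'/T\preceq1.$$
It follows that $\Xi_J\lesssim p^fk^{c_J}D^{-(|J|-f)}$. Now
$$\frac{D^{-5}}{k/n^2}\approx k^{2/3}n^{-1/2}\le n^{-2\gamma/3},$$
so (5.6) with $v=1/D$ proves (5.5).

*Case 2: $n^{3/4-\gamma}<k\le K_1$.* Choose $L\approx n^{1/4-\gamma}$. Then
$$D\approx n^{1/4+\gamma},\qquad\Theta\approx n^{2\gamma},\qquad1\preceq k/T\approx pD\preceq n^{5\gamma/4}.$$

Here we also use the constraint that closes each cycle. Consider the possible image sequences $(e_1,\dots,e_\ell)$ of an $\ell$-cycle. They satisfy
$$\sum\prod_in(e_i)^{-(1-1/\ell)}\le\ell k.$$
To see this, bound the product by the product of all $n(e_i)^{-1}$, omitting an index with largest $n(e_i)$. There are $\ell$ choices for this index. Generate the sequence backward so that this index comes last. For a path, the sum of $\prod_{i\ge2}n(e_i)^{-1}$ is at most $k$.

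When the labels are distinct, $n(e)\preceq D$. Let $b$ be the number of non-initial edges in paths of $J$. Since $\alpha$ permutes the non-initial edges, we obtain
$$N(z)\lesssim k^{f+c_J}D^{\,b/5+\sum_{\rm cycles}(\ell/5-1)_+}\prod_en(e)^{4/5}.\tag{5.8}$$
Summing over occupation numbers gives $\mathbb E\prod N_a!\le(C(1+k/T))^{|J|}$.

We claim that
$$\Big\|\prod_eW(\varrho_e)\Big\|_5\lesssim\Theta^{\#\{\text{loops in }J\}}.\tag{5.9}$$
Call a non-initial edge $e$ that is not a loop *crowded* in either of two situations. The first is that its tail is within distance $\Theta$ of a zone boundary. The second is that its tail is within distance $\Theta$ of the tail of another non-initial edge, a *partner*, whose head is in the same depth $j-1$ band as the head of $e$. A non-loop edge that is not crowded has weight at most $2$.

Suppose all edges in a set $U$ are crowded. Fix their partners, and select each label with probability $1/2$. With probability at least $1/16$, both labels of a given $e\in U$ are selected and no other label of its partner is selected. So for some selection, at least $|U|/48$ edges with disjoint labels have this property.

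Take a union bound over the selection and this set of edges, at a cost $4^k$. Condition on the unselected labels. For each chosen edge, consider the event that it is crowded by a boundary, or by a partner using only its own labels and unselected labels. These events are independent.

A band of depth $j-1$ has $\pi$-measure at most $CL^{-1/2}$, since $\pi(x)\le C(n\min(x,n+1-x))^{-1/2}$. Treating adjacent partners and zone boundaries separately, each event has probability at most
$$C(\Theta/T)(kL^{-1/2}+\log n)\le n^{-1/10}.$$
So all of $U$ is crowded with probability at most $4^kn^{-|U|/480}$. Since $\Theta^5\approx n^{1/1000}$, summing over $U$ proves (5.9).

Apply Hölder's inequality with exponents $5/4$ and $5$ to (5.7)–(5.9). Put $v=D^{-1}(pD)^{4/5}$. Then
$$\frac{v^5}{k/n^2}=\frac{k^3}{n^2D}\preceq n^{-\gamma/4},$$
so (5.6) applies. Using $D\le k$, the contributions are as follows.

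- An initial edge gives $p(pD)^{4/5}\preceq\omega^2$.
- Another edge of a path gives $vD^{1/5}\preceq\omega$.
- An $\ell$-cycle gives $kv^\ell D^{(\ell/5-1)_+}$, which is at most $\omega^\ell k^{(1-\ell/5)_+}$ up to the permitted factors.
- A loop has the additional factor $\Theta\le k^{4/5}$, covered by the second power of its weight.

This proves (5.5).

*Case 3: $K_1<k\le K$.* Take $j=r$. Then $L\approx D\approx n^{1/4}$ and $\Theta\approx1$, so the weights $W$ are negligible. Put $m=\lceil T\rceil\preceq k$.

Divide each component of $J$ with more than $2/\varepsilon$ edges into paths with between $1/(2\varepsilon)$ and $2/\varepsilon$ edges. Discard (5.3) at the first edge of each such piece. Keep the other components as single pieces, choosing a first edge in each cycle. The *type* of a piece records whether it is a path or a cycle, its length, and the kind of its first edge. The role of an edge is the type of its piece together with its place in the piece.

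For a type with $t$ pieces of length $\ell$, the restriction of $\alpha$ is a tuple $(\alpha_1,\dots,\alpha_\ell)\in S_t^\ell$. The constraints at place $i$ involve only the labels at place $i-1$. They have probability at most
$$C^tm^{\operatorname{cyc}(\alpha_i\alpha_{i-1}^{-1})-t},$$
where $\operatorname{cyc}$ counts cycles. Recall that $Dm\asymp n$.

For a path type, use $\sum_{g\in S_t}m^{\operatorname{cyc}g}\le(m+t)^t$. Every edge after the first contributes $\preceq p$. The first contributes $p$ if it is initial, and $k/D\le np$ otherwise. The extra factors $n$ total at most $n^{2\varepsilon k}\lesssim1$.

For a cycle type, the element $\sum_gm^{\operatorname{cyc}g}g$ acts on $V_\kappa$ by $\prod_\square(m+\operatorname{ct}\square)$. Hence
$$\sum_{\alpha_1,\dots,\alpha_\ell}\ \prod_{i\bmod\ell}m^{\operatorname{cyc}(\alpha_i\alpha_{i-1}^{-1})}=\sum_{\kappa\vdash t}d_\kappa^2\prod_\square(m+\operatorname{ct}\square)^\ell.\tag{5.10}$$
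For $\ell=1$, this equals $t!\,m^t$. For $\ell\ge2$, let $h_1\le\dots\le h_t$ be the hook lengths of $\kappa$. We use two facts about them.

First, $0\le\prod(m+\operatorname{ct}\square)\le\prod(m+h_i)$. The left product vanishes if $\kappa$ has more than $m$ rows. Otherwise bound each content by the column index, and rearrange the factors within each row.

Second, at most $\sqrt{2t}$ boxes have any given hook length. Such boxes form an antichain, so $u$ of them force a staircase of size $u(u+1)/2$. Thus $i/\sqrt{2t}\le h_i\le t$.

A term in (5.10) is therefore at most
$$t!^2\prod_i\frac{(m+h_i)^\ell}{h_i^2}\le t!^2\prod_i\frac{2^\ell(2tm^\ell+t^\ell)}{i^2}\le\big(2^{\ell+1}(km^\ell+k^\ell)\big)^t.$$
There are at most $2^t$ terms. Up to the permitted factors, each cycle thus contributes $kD^{-\ell}+p^\ell$. Since $k>K_1$, (5.6) applies to $v=1/D$. This proves (5.5) in the last case. ∎

## 6 The remaining characters and the proof of Theorem 2.1

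Put $\Lambda_{>K}=\sum_{k>K}\Lambda_k$ and $b=\lfloor n^{1/4-2\delta}\rfloor$. Call a zone *large* if $n_Z\ge n^{1-\delta}$. In a large zone, $M_Z\ge n^\delta b$. Divide the large zones into at most $n^{0.76}$ intervals of length at most $b$, called *blocks*.

A *cell of depth $i$*, for $0\le i\le r$, is the set of positions in one block whose values lie in one band of depth $i$. Put $\theta_i=\max(1,n^{\delta/2}b/L_i)$, and
$$X=\sum_i\ \sum_{\text{cells of depth }i}(|\text{cell}|-\theta_i)_+.$$

We have $(t-\theta)_+\le t(t-1)/\theta$ for integers $t\ge0$ and $\theta\ge1$. Under either measure, the expected number of ordered pairs in a common depth $i$ cell is at most $Cnb/L_i+Cn^{2/5}$. For $\mathbb P_\lambda$, this follows from conjugation invariance, the last term accounting for the at most $c_1^2+2c_2$ ordered pairs that form an invariant set. So $X$ has mean at most $Cn^{1-\delta/2}$.

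Let $\mathcal S=\{X\le n^{1-\delta/3}\}$, an event determined by $w^r$. A transposition changes $X$ by at most $C$. Markov's inequality and the bounded differences inequality on $S_n$ give, respectively,
$$\mathbb P_\lambda(\mathcal S^c)\le Cn^{-\delta/6},\qquad\mathbb P(\mathcal S^c)\le e^{-n^{0.9}}.\tag{6.1}$$
From now on, $\mathcal T$ is the event that $\mathcal S$ holds and all words are typical.

**Lemma 6.1.** *For every choice of cuts, $\|\mathbb E[\mathbf 1_{\mathcal T}\Lambda_{>K}\mid\mathcal F]\|_1\le e^{-K/1000}$.*

*Proof.* A cell of depth $i<r$ corresponds to an interval in a word of level $i+1$. *Freeze* the cell if a cut or grid point lies strictly inside this interval. Also freeze every depth $r$ cell of size at least two, and all positions outside the large zones. Let $R(\sigma)$ be the set of frozen positions.

The spacing of cuts and grid points shows that there are at most $2n^{1-\delta}L_i/b$ frozen cells of depth $i$. For $i=r$, this bound holds because it exceeds $n$. A frozen cell has size $t\ge2$, so
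$$t\le2(t-\theta_i)_++n^{\delta/2}b/L_i.$$
On $\mathcal S$, it follows that $|R(\sigma)|\le Cn^{1-\delta/3}$.

Let $H_R$ be the group of permutations of positions that preserve each block and fix $R$ pointwise. If $R(\sigma)=R$ and $g\in H_R$, then $\sigma g$ has the same set of values in every cell, and the same frozen positions. It also has the same $h^r$, and the same prefix counts at all cuts and grid points. So this operation preserves $R(\sigma)$, the atom of $\mathcal F$, and $\mathbf 1_{\mathcal T}$.

Write $\Pi_R$ for averaging over $H_R$. Testing against bounded $\mathcal F$-measurable functions, we bound the required norm by
$$\sum_{|R|\le Cn^{1-\delta/3}}\|\Pi_R\Lambda_{>K}\|_2,$$
where each $R$ contains all positions outside the large zones. This sum has $e^{o(K)}$ terms. By Schur orthogonality,
$$\|\Pi_R\Lambda_{>K}\|_2^2=\sum_{\mu_1<n-K}\chi_\mu(\lambda)^2\,k_\mu/d_\mu,\tag{6.2}$$
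where $k_\mu$ is the dimension of the $H_R$-fixed subspace of $V_\mu$.

If $k_\mu>0$, Young's rule shows that $\mu$ has at most $|R|+n^{0.76}=o(K)$ rows. It then has at most $n-K+o(K)$ antidiagonals. Filling these in turn, each in any order, gives
$$d_\mu\ge2^{K/2}.$$

Larsen and Shalev [16] proved that a permutation of $N$ points with no cycles shorter than five satisfies $|\chi|\le\chi(1)^{1/5+o(1)}$, uniformly over irreducible characters as $N\to\infty$. Remove the $O(n^{4/5})$ shorter cycles of $\lambda$ by the Murnaghan–Nakayama rule, at a cost of at most $n$ each. We get
$$\chi_\mu(\lambda)^2\le e^{o(K)}d_\mu^{0.41}.$$

Next, branching, Young's rule and the hook-content formula give
$$k_\mu\le n^{|R|}\max_{\nu\subset\mu}\prod_{\square\in\nu}\big(1+n^{0.76}/h(\square)\big),$$
where $h(\square)$ is the hook length in $\nu$. There are at most $2n^{0.99}$ boxes with $h<n^{0.49}$, so these contribute $e^{o(K)}$. Boxes with $h\ge n^{0.8}$ contribute at most $e^{n^{0.96}}$. Call the other boxes *intermediate*. If there are fewer than $n^{0.99}$ of them, they too contribute $e^{o(K)}$.

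Suppose there are at least $n^{0.99}$. The $i$-th smallest hook length is at most $i$, since all other boxes in a hook have smaller hook lengths. We may therefore restrict the product $d_\nu=\prod_i i/h_i$ to the hooks shorter than $n^{0.8}$, obtaining
$$d_\mu\ge d_\nu\ge\prod_{\text{intermediate}}\frac{n^{0.99}}{eh}.$$
In the intermediate range, $1+n^{0.76}/h\le(n^{0.99}/(eh))^{0.55}$. Thus in all cases $k_\mu\le e^{o(K)}d_\mu^{0.55}$.

There are $e^{O(\sqrt n)}$ partitions of $n$, so (6.2) is at most $e^{o(K)}2^{-K/50}$. The lemma follows. ∎

*Proof of Theorem 2.1.* We have
$$\|\mathbb E[\Lambda\mid\mathcal F]-1\|_1\le\mathbb P_\lambda(\mathcal T^c)+\mathbb P(\mathcal T^c)+\sum_{1\le k\le K}\|\mathbb E[\mathbf 1_{\mathcal T}\Lambda_k\mid\mathcal F]\|_1+\|\mathbb E[\mathbf 1_{\mathcal T}\Lambda_{>K}\mid\mathcal F]\|_1.$$
Lemma 3.1, (6.1) and Lemma 6.1 control everything except the sum.

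For $k>K_1$, Proposition 5.1 applies directly to $\mathcal T$, since $j=r$. Together with Lemma 4.1 and $\mathcal F\subset\mathcal G_j$, it bounds the average of the $k$-th term over the cuts by $(Cn^{-\eta/2})^k$.

For $k\le K_1$, we have $\|\Lambda_k\|_\infty\le\sum_{\mu_1=n-k}d_\mu^2\le n^{2k}$. By (6.1), we may remove $\mathcal S$ from $\mathcal T$ at a cost of at most $n^{2K_1}e^{-n^{0.9}}$. Typicality at levels greater than $j$ is $\mathcal G_j$-measurable, so its indicator can be taken outside the conditional expectation given $\mathcal G_j$, and discarded. The same bound then applies.

Summing over $k$, some choice of cuts gives $\|\mathbb E[\Lambda\mid\mathcal F]-1\|_1\le Cn^{-\eta/2}$. Proposition 3.3 completes the proof. ∎

## 7 Cycles of length at most four

The argument below counts permutations above a given one by decomposing it into chains. Chain decompositions also underlie the estimate of Boretsky et al. [4] for the probability that two uniform permutations are comparable.

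*Proof of Theorem 2.2.* If $\ell=1$, the fixed points form an increasing subsequence of length at least $\alpha n$. A uniform permutation has no such subsequence with probability tending to one. So assume $2\le\ell\le4$.

Fix $a>0$, put $T=\lceil a\sqrt n\rceil$, and divide the positions into windows of length $T$, the last possibly shorter. A *chain* is a decreasing subsequence within one window. Call $\sigma$ *regular* if its non-fixed entries can be partitioned into at most $5n/\sqrt T$ chains.

Under $\mathbb P_\lambda$, regularity has probability tending to one. Indeed, by conjugation invariance, the entries of a window whose values lie outside that window have uniform relative order. A first moment bound shows that their longest increasing subsequence has length at most $3\sqrt T$, except with probability $e^{-\Omega(\sqrt T)}$. They can then be split into that many chains. The expected total number of remaining non-fixed entries is at most $2T$, and we make each a chain by itself.

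Let $\mathcal H$ be the set of $\tau$ for which some regular $\sigma$ in the class satisfies
$$\sigma\le\tau,\qquad\operatorname{inv}\tau-\operatorname{inv}\sigma\le nT.$$
Put $t=\lceil\alpha n\rceil$ and $N=\ell t$. We claim that
$$\mathbb P(\mathcal H)\le(C_\alpha T^{\ell/2}/n)^t.\tag{7.1}$$

Choose $t$ of the $\ell$-cycles of $\sigma$. There are at most $n^N/t!$ possibilities for this partial permutation. For each that arises, fix a partition into at most $5n/\sqrt T$ chains, with sizes $s_1,s_2,\dots$. The values of each chain appear in $\tau$ in the same order as in $\sigma$. Their total displacement is at most $2nT$, since $\tau$ is reached by at most $nT$ adjacent exchanges.

Permuting the new positions within chains produces $\prod s_i!$ distinct assignments, each of total displacement at most $3nT$. Different order-preserving assignments give disjoint families. There are at most $(C_\alpha T)^N$ vectors in $\mathbb Z^N$ with $\ell^1$ norm at most $3nT$, and convexity gives $\prod s_i!\ge(\sqrt T/C_\alpha)^N$.

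So the chosen values have at most $(C_\alpha\sqrt T)^N$ possible assignments of positions in $\tau$. Each has probability at most $(e/n)^N$. This proves (7.1). In particular, $\mathbb P(\mathcal H)\to0$ for every fixed $a$ when $\ell\le3$, and for sufficiently small $a=a(\alpha)$ when $\ell=4$.

Consider the increasing event generated by the regular members of the class with at least $x$ inversions. It shows that, uniformly in $x$,
$$\Delta(\lambda)\ge\mathbb P_\lambda(\operatorname{inv}\ge x)-\mathbb P(\operatorname{inv}>x+nT)-o(1).\tag{7.2}$$
Under $\mathbb P$, $\operatorname{inv}$ is asymptotically normal, with mean $M=n(n-1)/4$ and variance asymptotic to $n^3/36$. For $\ell=4$, take $x=M$. Since $\{\operatorname{inv}\ge M\}$ is itself increasing, (7.2) gives
$$2\Delta(\lambda)\ge\mathbb P(M\le\operatorname{inv}\le M+nT)-o(1).$$
The right side has a positive limit.

For $\ell=2,3$, we also use that $\operatorname{inv}$ has variance $O(n^3)$ on every class. To see this, realize $\mathbb P_\lambda$ by the points $(U_v,U_{\pi v})$, with independent uniform $U_v$ and a fixed $\pi$ of type $\lambda$, as in [7]. Changing one $U_v$ changes $\operatorname{inv}$ by $O(n)$, and the Efron–Stein inequality applies.

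If the class mean differs from $M$ by at least $nT/4$, a threshold halfway between the means gives $\Delta(\lambda)\ge1-O(a^{-2})$. Otherwise, (7.2) with $x=M-nT/2$ gives the same bound up to $o(1)$. Let $a\to\infty$. ∎

Corollary 2.3 follows from Theorems 2.1 and 2.2.

## 8 Applications

In this section $n$ is large, and $c>0$ is an absolute constant.

**Corollary 8.1.** *Let $\sigma$ be uniform in $S_n$. Let $X_1,\dots,X_m$ be any monotone statistics, with $m$ arbitrary, and let $F$ be any class function. Then for all thresholds $x_i$ and all sets $B$,*
$$\big|\mathbb P(X_i\le x_i\ \forall i,\ F\in B)-\mathbb P(X_i\le x_i\ \forall i)\,\mathbb P(F\in B)\big|\le n^{-c}.$$

*Proof.* The complement of $\{X_i\le x_i\ \forall i\}$ is increasing. Since $\mathbb Ec_\ell=1/\ell$, condition (2.1) fails with probability $O(n^{-1/5})$. Condition on the cycle type and apply Theorem 2.1. ∎

This contains, with a smaller exponent in the rate, the statements of [12] on the independence of class functions from the metrics of Kendall, Spearman and Ulam, including $\rho_\infty$.

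**Corollary 8.2.** *Let $\sigma_n$ have a conjugation-invariant law under which (2.1) holds with probability tending to one. Then the joint distribution function of any family of monotone statistics of $\sigma_n$ differs from that for a uniform permutation by $o(1)$, uniformly in the family. This applies in particular to any fixed nontrivial word in independent uniform permutations and their inverses.*

*Proof.* For the first assertion, condition on the cycle type as before. The value of a word has a conjugation-invariant law. By Nica's theorem [17], its number of cycles of each fixed length is tight. ∎

Thus joint limit laws for monotone statistics transfer from $S_n$ to all these models. For example, a uniform product of $n/5$ disjoint 5-cycles has the Gaussian limits of Kendall's and Spearman's statistics, the uniform permutation's limit for $\rho_\infty$, and the Tracy–Widom limit of Baik, Deift and Johansson [1] for its longest increasing subsequence. The same holds for a fixed nonzero power of a uniform permutation, and for the commutator of two independent ones.
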